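\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\PML}{\mathrm{PML}}
\newcommand{\md}{\mathit{md}}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\mul}{\mathit{mul}}
\newcommand{\dv}{\mathit{div}}
\newcommand{\pt}{\mathit{pt}}
\newcommand{\din}{\mathrm{in}}
\newcommand{\dout}{\mathrm{out}}
\newcommand{\true}{\mathit{true}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mm}{\mathcal{M}_{\mathrm{mean}}}
\newcommand{\Mms}{\mathcal{M}_{\mathrm{mean,sum}}}
\newcommand{\Mall}{\mathcal{M}_{\mathrm{mean,sum,max}}}

\title{Nested Polynomial Counting in Message Passing Neural Networks\\ Beyond Regular and Tree-Like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

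\begin{document}
\maketitle

\begin{abstract}
Message Passing Neural Networks (MPNN) with mean aggregation can check polynomial constraints on numbers of neighbours. S\"alzer, Bergstr\"a\ss er and Lin proved this for fragments of Peano modal logic (PML) over graphs with a marked node. Their results on local constraints require self-loops and either regularity or a second aggregation function, and nested constraints also require tree-like graphs. We remove regularity and the second aggregation simultaneously, and we replace tree-likeness by a weaker condition under which mean MPNN recognise all of PML. With mean and sum, all of PML is recognised over every proper minor-closed class, such as the planar graphs, once the graphs carry a bounded colouring that is independent of the formula and the labels. This is optimal among minor-closed classes: over all graphs, one quadratic formula of modal depth two defeats every ReLU MPNN with mean, sum and max, whichever bounded colouring is supplied. Mean alone fails on the same formula already over undirected trees.
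\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNN) classify the nodes of a graph by repeatedly combining the state of each node with aggregates of the states of other nodes. Logic has become a standard tool for describing what one such network can do on graphs of all sizes. Sum aggregation gives counting up to a threshold \cite{Barcelo} and, more generally, linear constraints on numbers of neighbours \cite{Benedikt,Nunn}.

S\"alzer, Bergstr\"a\ss er and Lin \cite{SBL} showed that mean aggregation reaches \emph{polynomial} constraints, which they formalise in Peano modal logic (PML). Their strongest results concern nested local modalities. These are recognised over marked, tree-like graphs with self-loops, provided that the graph is regular or the network also uses sum or max. Regularity is severe here, since it forces their tree-like graphs to have degree at most two (see Section~\ref{sec:full}). Nested formulas that mix local and global modalities are not covered, and they do not determine whether the structural assumptions are needed.

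\emph{We extend these results to full PML under weaker assumptions, and we show that none of the remaining assumptions can be deleted.} The main result is Theorem~\ref{th:main}. Table~\ref{tab:overview} lists its principal consequences and the lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Inputs & Formulas & In \cite{SBL} & Here\\
\midrule
all graphs & $\PML_1$ & loop at the focus, and & mean (Cor.~\ref{cor:shallow})\\
 & & regularity or sum/max & \\
tree-like graphs & $\PML^E$ & regularity or sum/max & mean (Cor.~\ref{cor:treelike})\\
all graphs, subdivided and looped & $\PML$ & -- & mean (Cor.~\ref{cor:subdiv})\\
all forests & without $\top$ & -- & mean, sum (Cor.~\ref{cor:sum})\\
star-coloured graphs, e.g.\ planar & $\PML$ & -- & mean, sum (Cor.~\ref{cor:sum})\\
\midrule
regular, looped, any bounded colouring & $\varphi^*$ & -- & impossible (Th.~\ref{th:lower})\\
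looped undirected trees & $\varphi^*$ & -- & impossible for mean (Th.~\ref{th:trees})\\
\bottomrule
\end{tabular}
\caption{Comparison of results. The focus is always marked. The formula $\varphi^*\in\PML^E$ has modal depth two and degree two.}
\label{tab:overview}
\end{table}

To multiply a value by a count, a node sends the value to its neighbours and collects it back from those that are to be counted. The difficulty is that many nodes do this at once, so their values mix at common neighbours. Our conditions control this mixing.

\paragraph{Conditions.}
We keep the marked focus of \cite{SBL} and divide the nodes into finitely many types. The first condition says that if a node has many neighbours of one type, then it shares none of them with another node of its own type. With mean and sum this condition suffices. It holds in every graph that carries a star colouring, and planar graphs have star colourings with $20$ colours. Such a colouring is computed once for a graph and then serves all formulas and all labellings.

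Networks with mean alone need two more conditions: a degree bound on these neighbours in the direction of return, and self-loops. All three hold in the tree-like graphs of \cite{SBL}, whether regular or not. They also hold in every graph after its edges are subdivided and loops are added.

\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:mult} states our conditions and implements multiplication by a local count. Section~\ref{sec:full} proves the main theorem and its consequences, and Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:outlook} lists open questions. Routine gadgets and standard facts are collected in Appendix~\ref{app}.

\subsection{Related Work}

The closest work is \cite{SBL}, whose model, logic and notion of recognition we use. We also take four devices from it: evaluating monomials by repeated global means, sending a value to the neighbours and back, keeping separate dimensions for different kinds of senders, and aligning denominators along self-loops. What we add on the positive side is a way to undo the denominator at the receiving node, a direct treatment of neighbours of rare types that lets them be shared, and the connection to star colourings. Sch\"onherr and Lutz \cite{SL} characterise mean MPNN without global aggregation. Funk and Kojelis \cite{FK} use global sums to compare homomorphism counts with polynomials in the number of nodes. Kuusisto and Lutz \cite{KL} survey the area.

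Rosenbluth, T\"onshoff and Grohe \cite{RTG} separate aggregation functions by analysing ReLU networks on parametrised graph families. Grohe and Rosenbluth \cite{GR} compare messages that depend on the receiver with messages that do not, a distinction closely related to the mixing problem above. Amir et al.\ \cite{Amir} observe that the sum of a piecewise linear function over a multiset is unchanged when points are moved within one linear region while their centre of mass is kept. Our lower bounds build on this observation. We combine it with Ramsey's theorem and with finite differences, so that a change is hidden from all neighbours and all global aggregations at once. The facts on star colourings that we use are from \cite{Albertson,NO03,NO08}.

\section{Preliminaries}
\label{sec:prelims}

A \emph{graph} $G=(V,E,L)$ is finite and directed, may have self-loops, and carries a labelling $L$ by $0/1$ vectors of fixed length, whose dimensions are called \emph{colours}. We put $N_\din(u)=\{w\mid (w,u)\in E\}$ and $N_\dout(u)=\{w\mid (u,w)\in E\}$. The direction opposite to $x\in\{\din,\dout\}$ is $\bar x$. The graph is \emph{regular} if $|N_x(u)|$ is independent of $u$ for both $x$, and \emph{undirected} if $E$ is symmetric. Its \emph{underlying graph} forgets labels, directions and loops. A \emph{pointed graph} $(G,v)$ has a \emph{focus} $v\in V$. It is \emph{marked} if a fixed colour $p$ occurs at $v$ and nowhere else. \emph{All pointed graphs in this paper are marked.} We write $n=|V|$ and $\eps=1/n$.

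\subsection*{Message Passing Neural Networks}

An MPNN $M$ is a finite sequence of layers. The initial state of a node $u$ is $L(u)$. Each layer computes the next state of $u$ by applying a feedforward network, with rational weights and activation $\relu(z)=\max(0,z)$, to four vectors: the current state of $u$ and aggregates of the current states over $N_\din(u)$, over $N_\dout(u)$ and over $V$. Each aggregation is a dimensionwise mean, sum or maximum, and is zero on the empty set. The final state of $v$ is $M(G,v)$. The class $\mathcal M_A$ consists of the MPNN whose aggregations all belong to $A$.

A \emph{feature} is one dimension of the state, viewed as a nonnegative function on $V$. Features can be copied to later layers and computed in parallel. We write $y\sqcap z=\min(y,z)=y-\relu(y-z)$, and we identify $p$ with its $0/1$ feature. The means of $y$ over $N_x(u)$ and over $V$ are $A_x(y)(u)$ and $A_\top(y)$. The \emph{$\delta$-flag} of a set of nodes is the feature that equals $\delta$ on the set and $0$ elsewhere. If $t$ is this flag, then $y\sqcap t$ vanishes outside the set whatever $y$ is, and it equals $y$ at those nodes of the set where $y\le\delta$.

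\subsection*{Peano modal logic}

The formulas of $\PML$ are given by
\[
\varphi::= q\mid\neg\varphi\mid\varphi\land\varphi\mid
\langle\pi_1,\dots,\pi_m\rangle_{\psi}(\varphi_1,\dots,\varphi_m).
\]
Here $q$ is a colour, each $\pi_i\in\{\mathit{id},E_\din,E_\dout,\top\}$ is a \emph{modality}, and $\psi$ is a Boolean combination of inequalities $P(z_1,\dots,z_m)\le0$ with integer polynomials $P$. The \emph{ranges} of the four modalities at $u$ are $\{u\}$, $N_\din(u)$, $N_\dout(u)$ and $V$. The modal formula holds at $u$ if $\psi(n_1,\dots,n_m)$ is true, where $n_i$ is the number of nodes in the range of $\pi_i$ at $u$ that satisfy $\varphi_i$.

The modal depth $\md(\varphi)$ is the nesting depth of modal formulas. The degree $\deg(\varphi)$ is the largest degree of a polynomial in $\varphi$, taken to be at least $1$. The fragment $\PML_1$ has modal depth at most one, and $\PML^E$ uses only the modalities $E_\din$ and $E_\dout$. We abbreviate $\langle E_x\rangle_{z\ge1}(\chi)$ by $\Diamond_x\chi$. A formula is \emph{basic} if all its modal subformulas have this form.

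\subsection*{Connection between MPNN and PML}

Following \cite{SBL}, $M$ \emph{recognises} $\varphi$ over a class of pointed graphs \emph{with certainty} $c(n)\in(0,1]$ if, throughout the class, the last dimension of $M(G,v)$ is $c(n)$ when $G,v\models\varphi$ and $0$ otherwise. We say that $M$ \emph{fails on} $\varphi$ over the class if two members have the same number of nodes and the same output $M(G,v)$, and exactly one of them satisfies $\varphi$. This rules out recognition with any certainty, and also acceptance by any threshold.

\section{Multiplying by Local Counts}
\label{sec:mult}

Fix an integer $d\ge1$ and a finite set $\Theta$ of basic formulas with $p\in\Theta$. Let $r\ge1$ bound their modal depths. The \emph{type} of a node is the set of formulas in $\Theta$ that it satisfies.

Consider a node $u$ and a direction $x$. A node $w\in N_x(u)$ is \emph{frequent} if more than $d$ nodes of $N_x(u)$ have the type of $w$. It is \emph{private} if $u$ is the only node of its type in $N_{\bar x}(w)$. Our conditions on the pair $(u,x)$ are the following.
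\begin{itemize}
\item[(S1)] Every frequent $w\in N_x(u)$ is private.
\item[(S2)] Every frequent $w\in N_x(u)$ has $|N_{\bar x}(w)|\le d$.
\item[(S3)] $N_x(u)$ is empty, or it contains $u$ and no other node of the type of $u$.
\end{itemize}
The pair is \emph{separated} if (S1) holds. It is \emph{strongly separated} if (S1)--(S3) hold or $u$ is the focus. The focus always satisfies (S1), because $p\in\Theta$.

\begin{example}
Take a rooted tree with edges directed away from the root and a loop at every node. Let the colour $q$ hold at the nodes of even depth. For $\Theta=\{p,q\}$ and $d=2$, every pair is strongly separated, however many children the nodes have.
\end{example}

In the next lemma, $\delta=\eps^i$ for some $i\ge r$. We assume that the state contains $p$, the constants $\delta$ and $\delta\eps$, and the following $\delta$-flags: $t_\tau$ for the nodes of each type $\tau$, $t_{\mathrm{empty}}$ for the nodes $u$ with $N_x(u)=\emptyset$, and $t_{\mathrm{focus}}$ for $N_x(v)$. Lemma~\ref{lem:flags} in the appendix provides them.

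\begin{lemma}\label{lem:mult}
Fix a direction $x$. A constant number of layers with mean aggregation compute, from features $y$ and $f$, features $y^\times$ and $y^\div$ with the following property. For each strongly separated pair $(u,x)$ there is $D_x(u)\in[1,n^2]$, independent of $y$ and $f$, such that
\[
y^\times(u)=\frac{b\,y(u)}{D_x(u)},\qquad y^\div(u)=\frac{y(u)}{D_x(u)}
\]
whenever $y(u)\le\delta\eps^2$ and $f$ equals $\delta$ on $b$ nodes of $N_x(u)$ and $0$ on the rest of $N_x(u)$. With sum aggregation, the same holds for each separated pair, with $D_x(u)=1$.
\end{lemma}

Nothing is assumed about $y$ away from $u$, or about $f$ outside $N_x(u)$.

\begin{proof}
We use the gadget
\[
\mul(z,\eta,c)=\sum_{j=0}^{d-1} z\sqcap\relu(c-j\eta).
\]
If $0\le z\le\eta$ and $a\in\{0,\dots,d\}$, then $\mul(z,\eta,a\eta)=az$, since the terms with $j<a$ equal $z$ and the others vanish.

Suppose first that $u$ is not the focus and that $D=|N_x(u)|\ge1$. We take $D_x(u)=D$. With $\sigma$ ranging over the types, define
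\[
\dv(y)=\sum_\sigma t_\sigma\sqcap A_x(y\sqcap t_\sigma),\qquad \eta=\dv(\delta).
\]
By (S3), $\dv(y)(u)=y(u)/D$ and $\eta(u)=\delta/D\ge\delta\eps$. Let $N_x(u)$ contain $n_\tau$ nodes of type $\tau$, of which $b_\tau$ have $f=\delta$. At $u$ we then have $A_x(t_\tau)=n_\tau\eta$ and $A_x(f\sqcap t_\tau)=b_\tau\eta$. We compute $b_\tau y(u)/D$ in two ways.

If $n_\tau\le d$, it is the value at $u$ of
\[
R_\tau=\mul\bigl(\dv(y),\ \eta,\ A_x(f\sqcap t_\tau)\bigr).
\]
For the case $n_\tau>d$, define
\[
h_\sigma=\mul\bigl(A_{\bar x}(y\sqcap t_\sigma),\ A_{\bar x}(t_\sigma),\ \delta\bigr),\qquad
F_\tau=\sum_\sigma t_\sigma\sqcap A_x(h_\sigma\sqcap f\sqcap t_\tau).
\]
Let $\sigma$ be the type of $u$, let $w\in N_x(u)$ have type $\tau$, and put $D'=|N_{\bar x}(w)|$. By (S1), the three arguments of $\mul$ in $h_\sigma(w)$ are $y(u)/D'$, $\delta/D'$ and $D'\cdot\delta/D'$. By (S2), $D'\le d$. Hence $h_\sigma(w)=y(u)$, and so $F_\tau(u)=b_\tau y(u)/D$.

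The selector $s_\tau=\delta\eps\sqcap\relu(A_x(t_\tau)-d\eta)$ equals $\delta\eps$ at $u$ if $n_\tau>d$, and $0$ otherwise. Since $b_\tau y(u)\le\delta\eps$, the features
\[
y^\times=\sum_\tau\bigl((s_\tau\sqcap F_\tau)+((\delta\eps-s_\tau)\sqcap R_\tau)\bigr),\qquad
y^\div=\dv(y)+(y\sqcap t_{\mathrm{empty}})
\]
have the required values at $u$. If $N_x(u)$ is empty, they take the values $0$ and $y(u)$, which is correct with $D_x(u)=1$.

For the focus we take $D_x(v)=n^2$. The feature $g=A_\top(y\sqcap p)$ equals $y(v)/n$ everywhere, so the required values are $A_\top(g\sqcap f\sqcap t_{\mathrm{focus}})$ and $A_\top(g\sqcap p)$. All required values are at most $1$. We can therefore merge a result $z$ for the focus and a result $z'$ for the other nodes into $(p\sqcap z)+((1-p)\sqcap z')$.

With sum aggregation, let $A_x$ and $A_{\bar x}$ denote local sums. Set $\dv(y)=y^\div=y$, $\eta=\delta$ and $h_\sigma=A_{\bar x}(y\sqcap t_\sigma)$, and keep the definitions of $R_\tau$, $F_\tau$, $s_\tau$ and $y^\times$. The calculation above then holds with $D=1$. It uses only (S1), so the focus needs no separate treatment.
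\end{proof}

\section{Full Peano Modal Logic}
\label{sec:full}

The conditions matter only where the formula counts neighbours. Given $\varphi$ and $(G,v)$, we define inductively where a subformula is \emph{needed}.
\begin{itemize}
\item The formula $\varphi$ is needed at $v$.
\item If a negation or conjunction is needed at $u$, so are its arguments.
\item If $\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$ is needed at $u$, then each $\chi_i$ is needed throughout the range of $\pi_i$ at $u$.
\end{itemize}
A pair $(u,x)$ is \emph{inspected} if some modal formula needed at $u$ has $E_x$ among its modalities $\pi_1,\dots,\pi_m$. We call $(G,v)$ \emph{(strongly) separated for $\varphi$} if every inspected pair is (strongly) separated.

\begin{theorem}\label{th:main}
Fix $\Theta$, $d$ and $r$ as in Section~\ref{sec:mult}. Let $\varphi\in\PML$ and $e=r+\md(\varphi)(6\deg(\varphi)+2)$.
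\begin{enumerate}
\item[(a)] Some $M\in\Mm$ with $\mathcal O(e)$ layers recognises $\varphi$ with certainty $n^{-e}$ over all pointed graphs that are strongly separated for $\varphi$.
\item[(b)] Some $M\in\Mms$ with $\mathcal O(e)$ layers recognises $\varphi$ with certainty $1$ over all pointed graphs that are separated for $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both parts together, using the corresponding version of Lemma~\ref{lem:mult}. Put $k=\deg(\varphi)$ and $\delta_j=\eps^{r+j(6k+2)}$. The first $\mathcal O(e)$ layers compute the constants and flags of Lemma~\ref{lem:flags}. Then, in stages $j=0,\dots,\md(\varphi)$, we compute a feature $f_{\chi,j}$ for each subformula $\chi$ of modal depth at most $j$. The invariant is:
\begin{quote}
if $\chi$ is needed at $u$, then $f_{\chi,j}(u)=\delta_j$ when $G,u\models\chi$, and $f_{\chi,j}(u)=0$ otherwise.
\end{quote}
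In every stage, a colour $q$ is represented by $q\sqcap\delta_j$, a negation by $\relu(\delta_j-f)$ and a conjunction by $f\sqcap f'$. It remains to treat a modal formula $\chi=\langle\pi_1,\dots,\pi_m\rangle_\psi(\chi_1,\dots,\chi_m)$ in stage $j+1$. Write $\delta=\delta_j$ and $f_i=f_{\chi_i,j}$. Suppose that $\chi$ is needed at $u$, and let $n_1,\dots,n_m$ be its counts there. By the invariant, each $f_i$ is correct throughout the range of $\pi_i$ at $u$.

For each monomial $\mu$ in $\psi$, including the constant monomial $1$, we start with the constant feature $y=\delta\eps^{k+2}$ and process the factors $z_i$ of $\mu$, with multiplicity, in the following order.
\begin{enumerate}
\item For each factor with $\pi_i=\top$, replace $y$ by $A_\top(y\sqcap f_i)$. This multiplies $y$ by $n_i\eps$. Then repeatedly replace $y$ by $A_\top(y\sqcap p)=\eps y$, until $k$ global steps have been made in total. Throughout, $y$ is constant on $V$ and at most $\delta$.
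\item For each factor with $\pi_i=\mathit{id}$, replace $y$ by $y\sqcap f_i$. This multiplies $y(u)$ by $n_i\in\{0,1\}$.
\item For each direction $x$ with $E_x\in\{\pi_1,\dots,\pi_m\}$, apply Lemma~\ref{lem:mult} exactly $k$ times. For each factor with $\pi_i=E_x$, replace $y$ by $y^\times$, using $f=f_i$. In the remaining applications, replace $y$ by $y^\div$, using $f=0$.
\end{enumerate}
The lemma applies in the third step. Indeed, $(u,x)$ is inspected, and at most $k$ applications increase $y(u)$, each by a factor of at most $n$, so that $y(u)\le\delta\eps^2$ throughout. At the end,
\[
y(u)=\lambda\,\mu(n_1,\dots,n_m),\qquad\text{where}\quad
\lambda=\delta\eps^{2k+2}\prod_x D_x(u)^{-k}\ \ge\ \delta\eps^{6k+2}=\delta_{j+1}.
\]
The product runs over the directions used in the third step. The factor $\lambda$ may depend on $u$, but it does not depend on $\mu$.

For each inequality $P\le0$ in $\psi$, a linear combination of these features gives $\lambda P(n_1,\dots,n_m)$ at $u$. Since $P$ takes integer values,
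\[
\delta_{j+1}-\bigl(\delta_{j+1}\sqcap\relu(\lambda P(n_1,\dots,n_m))\bigr)
\]
is $\delta_{j+1}$ if the inequality holds and $0$ otherwise. The Boolean gadgets now yield $f_{\chi,j+1}$.

All monomials and subformulas of a stage are handled in parallel, so a stage takes $\mathcal O(k)$ layers. The feature $f_{\varphi,\md(\varphi)}$ proves (a). For (b), a global sum of $f_{\varphi,\md(\varphi)}\sqcap p$ copies the value at the focus to every node. A further $e$ global sums multiply it by $n^e$.
\end{proof}

\subsection*{Mean Aggregation Only}

A formula of modal depth one inspects pairs only at the focus. Taking $\Theta=\{p\}$ removes the loop, the regularity and the second aggregation from the shallow results of \cite{SBL}.

\begin{corollary}\label{cor:shallow}
Every $\varphi\in\PML_1$ is recognised over all marked pointed graphs by some $M\in\Mm$ with $\mathcal O(\deg(\varphi))$ layers and certainty $n^{-\mathcal O(\deg(\varphi))}$.
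\end{corollary}

We next recall the tree-like graphs of \cite{SBL}. A \emph{trace} of $\varphi\in\PML^E$ is a sequence $x_1\cdots x_i$ of directions, possibly empty, obtained by descending into $\varphi$ and recording, at each modal formula passed, the direction of the argument entered.\footnote{The definition in \cite{SBL} lists only descents along which the modal depth falls from $\md(\varphi)$ by exactly one per step. The two readings agree when all branches of $\varphi$ have equal depth. In general the construction in \cite{SBL} needs its condition on the shorter branches too, so we include them. Admitting the empty trace only enlarges the class.} A walk $u_0,\dots,u_i$ \emph{respects} this trace if $u_j\in N_{x_j}(u_{j-1})$ for all $j$. Let $\mathit{Tr}_i(w)$ be the set of traces of length at most $i$ respected by some walk from $v$ to $w$. The pointed graph is \emph{tree-like for $\varphi$} if, whenever a walk $v=u_0,\dots,u_i,w$ respects a trace $x_1\cdots x_ix$, the node $u_i$ has a loop and the nodes of $N_{\bar x}(w)$ have pairwise different sets $\mathit{Tr}_i$.

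Since $\mathit{Tr}_0$ takes only two values, the case $i=0$ shows that a regular graph that is tree-like for a formula of positive depth has degree at most two. The following corollary allows unbounded degrees. It implies both nested theorems of \cite{SBL}.

\begin{corollary}\label{cor:treelike}
Every $\varphi\in\PML^E$ of positive depth is recognised over all pointed graphs that are tree-like for $\varphi$ by some $M\in\Mm$ with $\mathcal O(\md(\varphi)\deg(\varphi))$ layers and certainty $n^{-\mathcal O(\md(\varphi)\deg(\varphi))}$.
\end{corollary}

\begin{proof}
Put $\theta_T=p$ for the empty trace $T$, and $\theta_{Tx}=\Diamond_{\bar x}\theta_T$. Then $\theta_T$ holds exactly at the ends of the walks from $v$ that respect $T$. Let $\Theta$ consist of these formulas together with $\Diamond_\din\true$ and $\Diamond_\dout\true$. Take $d=2^{|\Theta|}$ and $r=\md(\varphi)$. The type of a node determines all its sets $\mathit{Tr}_i$.

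If $(u,x)$ is inspected, then $u$ satisfies $\theta_T$ for some trace $Tx$. For every $w\in N_x(u)$, the nodes of $N_{\bar x}(w)$ therefore have pairwise different types. This gives (S1) and (S2). If $N_x(u)$ is nonempty, then $u$ has a loop. Suppose that some $w\in N_x(u)\setminus\{u\}$ has the type of $u$. It satisfies $\theta_T$ and $\Diamond_x\true$, so it has a loop too. Then $u$ and $w$ are two nodes of one type in $N_{\bar x}(w)$, a contradiction. Hence (S3) holds, and Theorem~\ref{th:main}(a) applies.
\end{proof}

If the input may be re-encoded, mean suffices on all graphs. Obtain $G^\circ$ from $G$ by replacing each edge by a directed path of length two, giving the new middle nodes a fresh colour $q$, and then adding a loop at every node.

\begin{corollary}\label{cor:subdiv}
For every $\varphi\in\PML$ there is $M\in\Mm$ such that, for all marked $(G,v)$, the last dimension of $M(G^\circ,v)$ is positive if $G,v\models\varphi$ and zero otherwise.
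\end{corollary}

\begin{proof}
Take $\Theta=\{p,q\}$ and $d=2$. In either direction, the neighbours of a new node are itself and one old node, and those of an old node are itself and new nodes. So every pair is strongly separated. Translate $\varphi$ to $\varphi^\circ$ recursively. An argument $\chi$ becomes $q\land\Diamond_x(\neg q\land\chi^\circ)$ under $E_x$, becomes $\neg q\land\chi^\circ$ under $\top$, and becomes $\chi^\circ$ under $\mathit{id}$. All counts at old nodes are preserved. Apply Theorem~\ref{th:main}(a) to $\varphi^\circ$.
\end{proof}

\subsection*{Mean and Sum Aggregation}

A \emph{star colouring} of a simple graph is a proper colouring in which every path on four nodes has at least three colours. A graph \emph{carries} a $\kappa$-colouring of its underlying graph if $\kappa$ reserved dimensions of its labels encode that colouring.

\begin{corollary}\label{cor:sum}
Let $\varphi\in\PML$ and fix $\kappa\ge1$. Over each of the following classes of marked pointed graphs, some $M\in\Mms$ recognises $\varphi$ with certainty $1$:
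\begin{enumerate}
\item[(i)] graphs with all in- and out-degrees at most $\kappa$;
\item[(ii)] graphs with all in-degrees at most one;
\item[(iii)] if $\varphi$ does not use $\top$, graphs whose underlying graph has no cycle of length at most $2\md(\varphi)$;
\item[(iv)] graphs that carry a star colouring with $\kappa$ colours.
\end{enumerate}
\end{corollary}

\begin{proof}
We verify (S1) and apply Theorem~\ref{th:main}(b). In (i), take $d=\kappa$, so that no node is frequent. In the other cases take $d=1$. In (ii), out-neighbours are private and in-neighbours are not frequent.

In (iii), let $\Theta$ express ``the distance from the focus in the underlying graph is at most $i$'' for $0\le i\le\md(\varphi)$. The node $u$ of an inspected pair has distance $i<\md(\varphi)$. As there are no short cycles, $u$ has at most one neighbour at distance $i-1$, and none at distance $i$ except possibly itself. A frequent neighbour thus has distance $i+1$. For the same reason, its only neighbour at distance $i$ is $u$.

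In (iv), let $\Theta$ consist of $p$ and the $\kappa$ colours. Suppose that $w\in N_x(u)$ is frequent and not private. Then some $w'\in N_x(u)\setminus\{w\}$ has the colour of $w$, and some $u'\in N_{\bar x}(w)\setminus\{u\}$ has the colour of $u$. One of $w,w'$ differs from $u$, so these two colours differ by properness. Hence $w',u,w,u'$ is a two-coloured path on four distinct nodes, a contradiction.
\end{proof}

Planar graphs have star colourings with $20$ colours \cite{Albertson}. A bounded number of colours suffices for every minor-closed class other than the class of all graphs \cite{NO03}, and more generally for every class of bounded expansion \cite{NO08}. Part (iv) covers all these classes.

\section{Limits of Polynomial Counting}
\label{sec:limits}

Mean MPNN cannot do without the mark \cite[Lemma~2]{SBL}. We now show that none of (S1), (S2) and (S3) can be deleted from Theorem~\ref{th:main}. The first two results use the formula
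\begin{align*}
\varphi^*&=\langle E_\dout,E_\dout\rangle_{z_1=z_2}(q_0\land\chi^*,\ q_1\land\chi^*),\quad\text{where}\\
\chi^*&=\langle E_\dout,E_\dout,E_\dout,E_\dout\rangle_{(z_1-z_2)^2=z_3-z_4}(c_1,c_2,c_3,c_4).
\end{align*}
Its modal depth is two, which is the least possible by Corollary~\ref{cor:shallow}.

The \emph{trajectory} of a node is the concatenation of its states in all layers, including the initial state. For a circuit of affine maps and ReLU gates, the \emph{pattern} of an input is the set of gates whose argument is positive. The inputs with a given pattern form a convex set on which the circuit is affine (Lemma~\ref{lem:pattern}).

\subsection*{Shared Neighbours}

\begin{theorem}\label{th:lower}
Let $\kappa\ge1$ and $M\in\Mall$. There are an unlabelled, undirected, regular graph $H$ with a loop at every node, and a node $v$ of $H$, with the following property. For every $\kappa$-colouring of $H$, the network $M$ fails on $\varphi^*$ over the labellings of $H$ that carry this colouring and mark $v$.
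\end{theorem}

The colouring may depend on $M$, $\varphi^*$ and $v$. The case $\kappa=1$ shows that tree-likeness cannot simply be dropped from either nested theorem of \cite{SBL}.

\begin{proof}
Let $\nu$ be the length of a trajectory of $M$, and let $s$ be $2\nu$ plus the number of ReLU neurons of $M$. Put $K=4^s+1$ and $m=20(\nu+K)^2+\nu$.

\emph{The graph.} Take a set $W$ of nodes that is large enough, in terms of $\kappa$, $\nu$ and $s$, for the two uses of Lemma~\ref{lem:ramsey} below. For each $m$-element set $S\subseteq W$, add $4\kappa$ \emph{test nodes for $S$}, each adjacent to the nodes of $S$. Let $T$ be the total number of test nodes. Add $T$ further nodes, one of which is $v$, each adjacent to all test nodes. Test nodes now have degree $T+m$, and all other nodes have smaller degree.

We make the graph regular by the usual doubling construction. While some degree is below $T+m$, add a disjoint copy of the graph and join each node of degree below $T+m$ to its copy. Each round raises the minimum degree and adds no edge at a test node. Copies do not count as test nodes or as members of $W$. Adding all loops gives $H$. Distinct test nodes are not adjacent, and a node that is neither a test node nor in $W$ is adjacent to all test nodes or to none.

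\emph{The first labelling.} Fix a $\kappa$-colouring. For each $S$, choose four test nodes for $S$ with a common colour. By Lemma~\ref{lem:ramsey}, this colour is the same for all $m$-element subsets of a large set $W'\subseteq W$. Split $W'$ into three large parts $R$, $B$ and $U$. Label $R$ with $c_1$ and $B$ with $c_3$. For each $m$-element set $S\subseteq W'$, label two of its chosen test nodes with $q_0$ and two with $q_1$. Mark $v$, and add no other labels. Call the result $G$.

A test node for $S$ satisfies $\chi^*$ exactly when $\pt(S)=(|S\cap R|,|S\cap B|)$ lies on the parabola $b=a^2$. Each $S$ contributes equally to the two counts of $\varphi^*$, so $G,v\models\varphi^*$.

\emph{Test nodes as circuits.} Run $M$ on $G$. Regard all global aggregates, and the trajectories of all nodes other than test nodes, as constants. Choose $S_*\subseteq W'$ with exactly $\nu$ nodes in each of $R$, $B$ and $U$, such that each dimension of the trajectory attains its maximum over $W'$ within $S_*$.

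Consider a test node with label $q_i$ for a set $S$ with $S_*\subseteq S\subseteq W'$, and let $\mathbf 1_S$ be the indicator vector of $S$. In each layer, its local sum is an affine function of its own state and $\mathbf 1_S$. Its local mean is this sum divided by $T+m+1$. Its local maximum is the maximum of its own state and a vector independent of $S$, which costs one ReLU gate per dimension. Its initial state is independent of $S$ as well. Hence its trajectory is $\Phi_i(\mathbf 1_S)$, for a circuit $\Phi_i$ with at most $s$ gates that does not depend on $S$. The pair $(\Phi_0,\Phi_1)$ has at most $4^s$ patterns.

\emph{A cube with one pattern.} By Lemma~\ref{lem:ramsey} there are $m$-element sets $R'\subseteq R\setminus S_*$, $B'\subseteq B\setminus S_*$ and $U'\subseteq U\setminus S_*$ such that, on the family
\[
\mathcal S=\{S\mid S_*\subseteq S\subseteq S_*\cup R'\cup B'\cup U',\ |S|=m\},
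\]
the pattern of $\mathbf 1_S$ depends only on $\pt(S)$. Every integer point $(a,b)$ with $a,b,m-a-b\ge\nu$ occurs as $\pt(S)$. Let $\beta(a,b)$ be the average of $\mathbf 1_S$ over the sets $S\in\mathcal S$ with $\pt(S)=(a,b)$. By convexity, it has the same pattern as these vectors. Moreover, $\beta$ is affine: its entries on $S_*$, $R'$, $B'$ and $U'$ are $1$, $(a-\nu)/m$, $(b-\nu)/m$ and $(m-a-b-\nu)/m$, and its other entries are $0$.

The $K$ points $(4j,16j^2)$ with $\nu\le j<\nu+K$ all occur, so two of them, say those for $j<j'$, give the same pattern. Let $P_0,\dots,P_4$ divide the segment from the first to the second into four equal steps. Each step is the integer vector $(j'-j,\,4(j'^2-j^2))$. By convexity, all five vectors $\beta(P_h)$ have one pattern. Only $P_0$ and $P_4$ lie on the parabola.

Choose a set in $\mathcal S$ with point $P_0$, and four pairwise disjoint exchanges on it. Each exchange inserts $j'-j$ nodes of $R'$ and $4(j'^2-j^2)$ nodes of $B'$, and removes the same total number of nodes of $U'$. There are enough nodes because $P_4$ occurs. For $\alpha\in\{0,1\}^4$, let $S_\alpha$ result from the exchanges selected by $\alpha$, and let $|\alpha|$ be their number. Then $\pt(S_\alpha)=P_{|\alpha|}$, so all sixteen vectors $\mathbf 1_{S_\alpha}$ have one pattern. As $\mathbf 1_{S_\alpha}$ is affine in $\alpha$, so is $\Phi_i(\mathbf 1_{S_\alpha})$ for $i=0,1$.

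\emph{The second labelling.} For each $\alpha$, relabel one test node for $S_\alpha$, from $q_0$ to $q_1$ if $|\alpha|$ is even and from $q_1$ to $q_0$ if $|\alpha|$ is odd. Call the result $G'$. Exactly two relabelled nodes satisfy $\chi^*$, and both move from $q_0$ to $q_1$. Hence $G',v\not\models\varphi^*$.

We claim that in $G'$ each relabelled node has the trajectory $\Phi_i(\mathbf 1_{S_\alpha})$ of its new label $q_i$, and that every other node has the same trajectory as in $G$. This holds for the initial states. Assume it up to some layer, and consider an aggregation over $V$ or over the neighbourhood of a node that is not a test node. It includes either all test nodes for $S_\alpha$ or none. Let $\iota(\alpha)\in\{0,1\}$ indicate which. The function $\iota$ is constant or an entry of $\mathbf 1_{S_\alpha}$, so it is affine. The sum of the aggregated states changes by the relevant dimensions of
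\[
\sum_{\alpha\in\{0,1\}^4}(-1)^{|\alpha|}\,\iota(\alpha)\,\bigl(\Phi_1(\mathbf 1_{S_\alpha})-\Phi_0(\mathbf 1_{S_\alpha})\bigr).
\]
This is zero, because every monomial of degree at most two omits one of the four variables. The mean is therefore unchanged too. So is the maximum, since each $S_\alpha$ retains a test node of each label. Finally, a test node is adjacent only to itself and to nodes that are not test nodes. It is thus updated just as a test node of $G$ for the same set with the same label. This proves the claim, and $M(G',v)=M(G,v)$.
\end{proof}

Say that a class $\mathcal C$ of simple graphs \emph{admits polynomial counting} if one can fix $\kappa$ and a $\kappa$-colouring of each member such that the following holds. Every PML formula is recognised by some $M\in\Mall$ over all marked pointed graphs whose underlying graph is in $\mathcal C$ and which carry its colouring.

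\begin{corollary}\label{cor:dichotomy}
A minor-closed class admits polynomial counting if and only if it is not the class of all graphs. In that case mean and sum suffice, with certainty $1$.
\end{corollary}

\begin{proof}
A proper minor-closed class has star colourings with boundedly many colours \cite{NO03}, so Corollary~\ref{cor:sum}(iv) applies. Theorem~\ref{th:lower} excludes the class of all graphs.
\end{proof}

\subsection*{Unbounded Degrees and Missing Loops}

In an undirected tree with loops, the types from Corollary~\ref{cor:sum}(iii) give (S1) and (S3) at all pairs inspected by $\varphi^*$. Only (S2) can fail. Mean and sum recognise $\varphi^*$ on these trees, but mean alone does not.

\begin{theorem}\label{th:trees}
Every $M\in\Mm$ fails on $\varphi^*$ over the undirected trees of depth three with a loop at every node and the root as focus.
\end{theorem}

\begin{proof}
Let $M$ have $\ell$ layers and $s$ ReLU neurons, and put $J=8\ell4^s+1$. Choose disjoint blocks $I_1,\dots,I_J$, each consisting of $\ell+1$ consecutive integers that are at least $3$. Inverting a Vandermonde matrix for each block and clearing denominators, we obtain an integer $g>0$ and integers $\gamma_k$, all divisible by $4$, such that for every $j$
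\begin{equation}\label{eq:vdm}
\sum_{k\in I_j}\gamma_k=g,\qquad \sum_{k\in I_j}\gamma_k k^{-t}=0\quad(1\le t\le\ell).
\end{equation}

\emph{The tree.} Let $Q$ be a large integer. Let $X$ be the set of points $z=(a_j,b_j)_{j\le J}\in(\frac14\mathbb Z)^{2J}$ with $0\le a_j\le Q$ and $|b_j|\le(2gJ^2+J)Q^2$. Choose an integer $C$ that exceeds all $|a_j\gamma_k|$ and $|b_j\gamma_k|$ on $X$. The \emph{branch} $(z,i)$ starts with a test node labelled $q_i$. For each $j$ and $k\in I_j$, this node has
\[
C+a_j\gamma_k,\qquad C-a_j\gamma_k,\qquad C+b_j\gamma_k,\qquad C-b_j\gamma_k
\]
children labelled $c_1,c_2,c_3,c_4$, respectively. We call them \emph{middle nodes of size $k$}. Each has $k-2$ unlabelled leaves as children, and hence $k$ neighbours once loops are added. The degree of the test node is independent of $z$. It satisfies $\chi^*$ exactly when
\begin{equation}\label{eq:par}
\sum_j b_j=2g\Bigl(\sum_j a_j\Bigr)^2.
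\end{equation}
Form $G$ by joining a marked root $v$ to the test nodes of six copies of each branch $(z,i)\in X\times\{0,1\}$ and adding all loops. Then $G,v\models\varphi^*$. Run $M$ on $G$, and regard the global means and the trajectory of $v$ as constants.

\emph{Good blocks.} Within a branch, middle nodes of equal colour and size have equal states by symmetry, and so do their leaves. With $\xi=1/k$, the local means at a middle node of size $k$ and at one of its leaves are
\begin{equation}\label{eq:rec}
y_{\rm leaf}+\xi\,(y_{\rm test}+y_{\rm mid}-2y_{\rm leaf})
\qquad\text{and}\qquad
\tfrac12(y_{\rm leaf}+y_{\rm mid}),
\end{equation}
where $y_{\rm test}$, $y_{\rm mid}$ and $y_{\rm leaf}$ are the current states. Fix $z$, $i$ and a colour. With the trajectory of the test node held fixed, \eqref{eq:rec} defines a computation with $2s$ gates and a real parameter $\xi$. Once each earlier gate is declared active or inactive, the argument of the next gate is a polynomial in $\xi$ of degree at most $\ell$. Fewer than $4^s$ polynomials arise in this way.

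Over the eight choices of $i$ and colour, the nonzero polynomials have fewer than $J$ roots in total. So for some $j$ the interval $[1/\max I_j,\,1/\min I_j]$ contains no root. We call such a $j$ \emph{good for $z$}. For each $i$ and each colour, the same gates are then active for all sizes $k\in I_j$.

\emph{Two points with one pattern.} Let the pattern of $z$ record, for both $i$, the active gates at the test node and at the middle nodes and leaves of every colour and size. The number of possible patterns is independent of $Q$.

At least $Q^{3J-2}$ integer points of $X$ satisfy \eqref{eq:par}: choose each $a_j$ in $[0,Q)$ and $b_1,\dots,b_{J-1}$ in $[0,Q^2)$, and solve for $b_J$. Assign to each such point its pattern, a good index $j$, and its coordinates other than $(a_j,b_j)$. There are only $\mathcal O(Q^{3J-3})$ possibilities. For large $Q$, two distinct points $z,z'$ thus receive the same data. They differ only in $(a_j,b_j)$, and by \eqref{eq:par} they differ in $a_j$. The points $z_h=z+h(z'-z)/4$ for $h=0,\dots,4$ lie in $X$. By strict convexity of the square, only $z_0$ and $z_4$ satisfy \eqref{eq:par}.

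\emph{The states are affine in $h$.} Freeze the gates according to the common pattern, so that active gates become the identity and inactive gates become zero. We show by induction on the layers that all gate arguments and states of the frozen branch are affine in $(a_j,b_j)$, the other coordinates being fixed. For middle nodes and leaves this follows from \eqref{eq:rec}. The local sum at the test node consists of states with fixed multiplicities, together with terms
\[
\pm a_j\sum_{k\in I_j}\gamma_k\,y_{c,k}\qquad\text{and}\qquad \pm b_j\sum_{k\in I_j}\gamma_k\,y_{c,k},
\]
where $y_{c,k}$ is the state of a middle node of colour $c$ and size $k$. Since $j$ is good, the vectors $y_{c,k}$ for $k\in I_j$ are the values at $\xi=1/k$ of one vector-valued polynomial of degree at most $\ell$. By \eqref{eq:vdm}, $\sum_{k\in I_j}\gamma_k y_{c,k}$ is $g$ times its value at $\xi=0$. At $\xi=0$ the test node disappears from \eqref{eq:rec}, so this value does not depend on $(a_j,b_j)$. The displayed terms are therefore linear. As the test node has fixed degree, the induction is complete.

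At $z$ and $z'$ the frozen computation is the true one. The gate arguments are affine, so the inequalities prescribed by the pattern also hold between these points. The frozen computation is thus the true one at every $z_h$.

\emph{The second labelling.} For $h=0,\dots,4$, relabel $\binom4h$ test nodes with parameter $z_h$, from $q_0$ to $q_1$ for even $h$ and from $q_1$ to $q_0$ for odd $h$. In the resulting tree $G'$, the root does not satisfy $\varphi^*$.

In $G$, the state of the test node of the branch $(z_h,i)$ is affine in $h$. The sum of all states in that branch has degree at most two in $h$, because the multiplicities are affine too. Moreover, $\sum_h(-1)^h\binom4h P(h)=0$ for every polynomial $P$ of degree at most three. By induction on the layers, the global means and the states of the root are the same in $G'$ as in $G$, and each branch of $G'$ has the states that a branch with the same parameter and label has in $G$. Hence $M(G',v)=M(G,v)$.
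\end{proof}

The need for (S3) has a much simpler cause.

\begin{proposition}\label{prop:loops}
Every $M\in\mathcal M_{\mathrm{mean,max}}$ fails on $\Diamond_\dout\langle E_\dout\rangle_{z=1}(\true)$ over rooted trees with edges directed away from the root. In these trees every pair satisfies (S1) and (S2).
\end{proposition}

\begin{proof}
Let the marked root have two children. Give them one and three children in the first tree, and two children each in the second. Only the first tree satisfies the formula. Both have levels of sizes $1$, $2$ and $4$. By induction on the layers, the state of a node depends only on its level and is the same in both trees. Conditions (S1) and (S2) hold because all in-degrees are at most one.
\end{proof}

\section{Summary and Outlook}
\label{sec:outlook}

Mean MPNN recognise all of PML over strongly separated graphs (Theorem~\ref{th:main}). In particular, the results of \cite{SBL} need neither regularity nor a second aggregation (Corollaries~\ref{cor:shallow} and~\ref{cor:treelike}). With sum, a single condition on shared neighbours suffices, and a bounded colouring ensures it on every proper minor-closed class. Deleting any one of our conditions makes the main theorem false (Theorems~\ref{th:lower} and~\ref{th:trees}, Proposition~\ref{prop:loops}).

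We do not claim that the conditions are necessary for each individual graph class, and Corollary~\ref{cor:dichotomy} is a characterisation only among minor-closed classes. It remains open whether a subgraph-closed class admits polynomial counting only if it has star colourings with boundedly many colours. It is also open whether planar graphs need the auxiliary colouring, and whether the exponent $\mathcal O(\md(\varphi)\deg(\varphi))$ in the certainty of mean MPNN can be reduced.

\appendix
\section{Omitted Technicalities}
\label{app}

\begin{lemma}\label{lem:flags}
Let $e\ge r\ge1$, and fix finitely many basic formulas of depth at most $r$. Over marked graphs, $\mathcal O(e)$ mean layers compute the constants $\eps^0,\dots,\eps^e$ and the $\eps^i$-flags of these formulas for all $r\le i\le e$.
\end{lemma}

\begin{proof}
We have $\eps^{i+1}=A_\top(\eps^i\sqcap p)$. Colours are their own $1$-flags. Let $t$ and $t'$ be the $\eps^i$-flags of $\chi$ and $\chi'$. Then $\eps^i-t$ and $t\sqcap t'$ are those of $\neg\chi$ and $\chi\land\chi'$, and $t\sqcap\eps^j$ is the $\eps^j$-flag of $\chi$ for $j\ge i$. The mean $A_x(t)$ is at least $\eps^{i+1}$ where $\Diamond_x\chi$ holds and is zero elsewhere. So $A_x(t)\sqcap\eps^{i+1}$ is the $\eps^{i+1}$-flag of $\Diamond_x\chi$. Induction on the formulas completes the proof.
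\end{proof}

This supplies the flags in Lemma~\ref{lem:mult}. Each type is a Boolean combination of formulas in $\Theta$, and the other two sets are defined by $\neg\Diamond_x\true$ and $\Diamond_{\bar x}p$.

\begin{lemma}\label{lem:pattern}
In a circuit of affine maps and ReLU gates, the real inputs with a given pattern form a convex set, and the circuit is affine on this set.
\end{lemma}

\begin{proof}
Replace the gates in the pattern by the identity and the others by zero. All gate arguments and outputs become affine. By induction along the circuit, an input has the given pattern exactly when these affine arguments are positive for the gates in the pattern and nonpositive for the others. This defines an intersection of half-spaces, on which the two circuits agree.
\end{proof}

The last lemma is the product form of Ramsey's theorem \cite{GRS}. The case $t=1$ is Ramsey's theorem itself.

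\begin{lemma}\label{lem:ramsey}
For all $t,c,m$ and $k_1,\dots,k_t$ there is $n_0$ with the following property. Let $X_1,\dots,X_t$ have at least $n_0$ elements each, and colour the tuples $(S_1,\dots,S_t)$ with $S_i\subseteq X_i$ and $|S_i|=k_i$ with $c$ colours. Then there are $m$-element sets $X_i'\subseteq X_i$ such that all tuples with $S_i\subseteq X_i'$ have the same colour.
\end{lemma}

Applying the lemma repeatedly handles finitely many choices of $(k_1,\dots,k_t)$ at once, so that the colour depends only on the sizes $|S_i|$. This is the form used to obtain $R'$, $B'$ and $U'$ in Theorem~\ref{th:lower}.

\end{document}
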